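# On necessary and sufficient conditions for stable piecewise linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank proved that straight-line programs built from smooth elementals and **abs**() have piecewise linear tangent and secant models that are accurate to second order and Lipschitz continuous in their base points. We determine all continuous functions on a compact convex subset of $\mathbb R^n$ that have such models with uniformly bounded slopes and numbers of pieces. The condition is that, for each base point, the graph lies within a uniform quadratic tolerance of boundedly many hyperplanes of bounded slope. Nothing is assumed about their dependence on the base point. In particular, any second order family with bounded slopes and numbers of pieces can be replaced by stable tangent and secant families with more pieces, at the cost of a factor $1+\varepsilon$ in the error constant. The resulting class contains functions that are not piecewise differentiable. We also show that the error of these models, including Griewank's, is of second order in total variation along segments. Their Jacobians are therefore accurate to first order in the $L^1$ mean, which fails in general for $L^p$ with $p>1$. The stabilization is an existence result, and its constants are large.

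**Keywords:** piecewise linearization; Lipschitz continuity; secant model; converse Taylor theorem; max–min representation; total variation

## 1. Introduction and motivation

An algorithm that replaces a nonsmooth function by a sequence of local models typically needs two properties. Each model should be accurate near its base point, including across nearby kinks. It should also be stable, which means that it changes little when the base point moves. We show that, for piecewise linear models of bounded complexity, the first property can always be upgraded to both.

### 1.1 *Known approximation and stability results*

Suppose $F$ is evaluated by a straight-line program involving $C^{1,1}$ elementals and **abs**() near a compact convex set $K$. Griewank [5, Propositions 1 and 10] constructed piecewise linear functions $\Delta F(\check x,\hat x;\cdot)$ such that

$$\|F(x)-\mathring F-\Delta F(\check x,\hat x;x-\mathring x)\|\le\gamma\,\|x-\check x\|\,\|x-\hat x\|, \tag{1}$$

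$$\frac{\|\Delta F(\check z,\hat z;\Delta x)-\Delta F(\check x,\hat x;\Delta x)\|}{1+\|\Delta x\|}\le\tilde\gamma\,(\|\check z-\check x\|+\|\hat z-\hat x\|). \tag{2}$$

Here all points lie in $K$, the increment $\Delta x$ is arbitrary, $\mathring x=(\check x+\hat x)/2$ and $\mathring F=(F(\check x)+F(\hat x))/2$. The tangent mode is the case $\check x=\hat x$. The slopes and numbers of pieces of these models are uniformly bounded.

Griewank, Streubel, Lehmann, Radons and Hasenfelder [6, Proposition 3.2] made the constants explicit. They also refined the stability bound so that it decreases with the distance to the base points. Expansions of higher order are treated in [7], and the second order estimate underlies recent optimization methods such as [14]. All of these works start from a representation of $F$ by a program.

### 1.2 *The converse question*

Which functions have models satisfying (1) and (2)? For affine models the answer is the converse of Taylor's theorem; see, e.g., [2]. If a function has a uniformly second order affine approximation at every point, then it is $C^{1,1}$, and the approximations are automatically stable.

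With several pieces, a given family need not be stable. Accuracy determines a model at distance $t$ from its base point only up to $O(t^2)$. Remote kinks may therefore jump, appear or disappear under arbitrarily small changes of the base point. Averaging neighbouring models on all scales does not repair this, because it produces an unbounded number of pieces.

Our main result, Proposition 1, shows that a stable family exists nevertheless. It replaces the hypothesis of [5,6] by a necessary and sufficient covering condition, and it retains a refined stability bound like that of [6]. The condition holds for some functions that are not piecewise differentiable in the sense of Scholtes [13]. Hence the result cannot be obtained by rewriting $F$ as a program of the original kind. Proposition 4 strengthens the conclusion as well, by estimating the error in the Jacobians. To our knowledge both results are new.

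### 1.3 *The stabilization idea*

Seen from its base point, a model with $N$ pieces has fewer than $2^N$ critical distances. Between two of them it is a sum of cones with apexes near the base point. Such sums obey an extrapolation inequality, as affine functions do. Consequently, two accurate models with nearby base points agree well throughout any range of distances that is critical for neither. One averaging step can thus treat a whole range, however long it is, and $2^N$ steps suffice.

### 1.4 *Related results and tools*

Lemma 1 is an approximate version of the max–min representation of piecewise linear functions [11,13]. Lemma 2 localizes the reduction of maxima due to Wang and Sun [15], following the proof of Koutschan et al. [9]. Lemma 3 uses, in homogeneous coordinates, the classical fact that mixed differences annihilate sums of ridge functions [12].

The partition of unity is Whitney's [16]. Induction over boundedly many levels of such partitions is familiar from Lipschitz selection for convex-valued maps [4]. Our sets of admissible models are not convex, so those selection theorems do not apply. Stability of near-best approximations with respect to the approximated function is a different question, surveyed in [1]. Section 6 uses the Bernstein argument for inverse theorems in free-knot spline approximation [3].

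## 2. General assumptions and main result

Throughout, $\|\cdot\|$ is the maximum norm, $B(z,r)$ is the corresponding closed ball, and $u_+=\max(u,0)$. The set $K\subset\mathbb R^n$ is compact and convex, with diameter $d>0$.

### 2.1 *Models of bounded complexity*

The *slope* of an affine function is its Lipschitz constant. We write $P\in\mathcal L(N,\beta)$ if $P:K\to\mathbb R$ is continuous and there are affine functions $\ell_1,\dots,\ell_N$ of slope at most $\beta$ with

$$P(x)\in\{\ell_1(x),\dots,\ell_N(x)\}\quad\text{for }x\in K.$$

We call the $\ell_i$ the *pieces* of $P$. A vector function belongs to $\mathcal L(N,\beta)$ if each of its components does.

By the max–min representation, such functions are $\beta$-Lipschitz. The class is also closed under uniform limits. Indeed, we may assume that every piece is active somewhere. The coefficients of the pieces along a convergent sequence are then bounded, and we can pass to a subsequence on which they converge.

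### 2.2 *The characterization*

**PROPOSITION 1** (Characterization of stable piecewise linearization) *For a continuous function $F:K\to\mathbb R^m$ the following are equivalent.*

**(A)** *There are $N,\beta,\gamma$ such that, for every $z\in K$ and every component $f$ of $F$, some affine functions $\ell_1,\dots,\ell_N$ of slope at most $\beta$ satisfy*

$$\min_i|f(x)-\ell_i(x)|\le\gamma\|x-z\|^2\quad\text{for }x\in K.$$

**(B)** *There are $N,\beta,\gamma$ such that, for every $z\in K$, some $P_z\in\mathcal L(N,\beta)$ satisfies*

$$\|F(x)-P_z(x)\|\le\gamma\|x-z\|^2\quad\text{for }x\in K. \tag{3}$$

**(C)** *There are $N',\beta',\gamma',L$ and models $Q_{y,z}=Q_{z,y}\in\mathcal L(N',\beta')$ such that, for all $x,y,\tilde y,z\in K$,*

$$\|F(x)-Q_{y,z}(x)\|\le\gamma'\|x-y\|\,\|x-z\|, \tag{4}$$

$$\|Q_{y,z}(x)-Q_{\tilde y,z}(x)\|\le L\,\|y-\tilde y\|\,\|x-z\|. \tag{5}$$

*Moreover, if* (B) *holds with $N,\beta,\gamma$, then for every $\varepsilon>0$ condition* (C) *holds with*

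$$\gamma'=(1+\varepsilon)\gamma,\qquad L=c\gamma,\qquad\beta'=\beta+c\gamma d.$$

*Here $N'$ depends only on $n,N$, and $c$ depends only on $n,N,\varepsilon$.*

In (A) and (B) the dependence on $z$ need not even be measurable. Since $P_z=Q_{z,z}$ satisfies (3) with the constant $\gamma'$, arbitrary tangent models and stable secant models have the same infimal error constant, when the bounds on slopes and pieces are left free. Corollary 1 below recovers the incremental form (1)–(2).

### 2.3 *Paper organization*

Section 3 collects three structural lemmas. Section 4 constructs stable tangent models. Section 5 derives the secant models and completes the proof of Proposition 1. Jacobians are treated in Section 6, the scope of the characterization in Section 7, and open questions in Section 8.

## 3. Structural properties of piecewise linear functions

We first turn a covering of the graph into a continuous model.

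**LEMMA 1** (Approximate max–min representation) *Let $C$ be convex, $f:C\to\mathbb R$ continuous and $e:C\to[0,\infty)$ convex. Suppose that affine functions $\ell_1,\dots,\ell_N$ satisfy $\min_i|f-\ell_i|\le e$ on $C$. Then some maximum $P$ of minima of the $\ell_i$ satisfies $|f-P|\le(2N+4)e$ on $C$.*

*Proof* There are only finitely many such $P$. Replacing $e$ by $e+\eta$ and letting $\eta\searrow0$, we may therefore assume $e>0$. Put $c=N+2$. We claim that for any $u,v\in C$ some index $i$ satisfies

$$\ell_i(u)\ge f(u)-2c\,e(u),\qquad \ell_i(v)\le f(v)+2c\,e(v). \tag{6}$$

For $t\in[0,1]$ put $x_t=(1-t)u+tv$ and

$$\bar e(t)=(1-t)e(u)+te(v),\qquad g(t)=(1-t)[f(u)-ce(u)]+t[f(v)+ce(v)],$$

$$\varphi(t)=\frac{f(x_t)-g(t)}{\bar e(t)},\qquad\lambda_i(t)=\frac{\ell_i(x_t)-g(t)}{\bar e(t)}.$$

Then $\varphi$ is continuous, $\varphi(0)=c$ and $\varphi(1)=-c$. Convexity of $e$ gives $\min_i|\varphi-\lambda_i|\le1$. Each $\lambda_i$ is monotone, being a quotient of affine functions with positive denominator.

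Take $N+1$ equidistant levels from $N+1$ down to $-(N+1)$. Their spacing exceeds 2, and $\varphi$ attains them at increasing times. At two of these times $t<t'$, the same $\lambda_i$ is within 1 of $\varphi$. Hence $\lambda_i(t)>\lambda_i(t')$, so $\lambda_i$ is decreasing. Since $|\lambda_i(t)|\le c$, we obtain $\lambda_i(0)\ge-c$ and $\lambda_i(1)\le c$. This is (6).

Let $I(u)$ be the set of indices satisfying the first inequality in (6), and put

$$P=\max_{u\in C}\ \min_{i\in I(u)}\ell_i.$$

The choice $u=v$ gives $P(v)\ge f(v)-2ce(v)$, and (6) gives $P(v)\le f(v)+2ce(v)$. ■

For $e=0$ this is the usual max–min representation. Next we discard maxima whose arguments never coincide on the set under consideration.

**LEMMA 2** (Local decomposition) *Let $P\in\mathcal L(N,\beta)$ have pieces $\ell_i$, and let $C\subset K$ be nonempty, compact and convex. On $C$, the function $P$ is a linear combination of functions $\max_{i\in I}\ell_i$, where for each occurring $I$ all $\ell_i$ with $i\in I$ agree at some point of $C$.*

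*Proof* By Lemma 1 and distributivity, $P$ is a minimum of maxima of its pieces. The identity

$$\min_{i\in I}w_i=\sum_{\emptyset\ne J\subset I}(-1)^{|J|+1}\max_{i\in J}w_i \tag{7}$$

turns it into a linear combination of maxima.

Suppose the $\ell_i$ with $i\in I$ agree nowhere on $C$. Then the compact convex set $\{(\ell_i(x))_{i\in I}:x\in C\}$ misses the diagonal line. Strict separation gives numbers $\alpha_i$ with $\sum\alpha_i=0$ and $\sum\alpha_i\ell_i>0$ on $C$.

The sets $I_+=\{i:\alpha_i>0\}$ and $I_-=I\setminus I_+$ are nonempty, and $u\equiv\max_{I_+}\ell_i>\min_{I_-}\ell_i$ on $C$. By (7),

$$u=\min_{i\in I_-}\max(u,\ell_i)=\sum_{\emptyset\ne J\subset I_-}(-1)^{|J|+1}\max_{i\in I_+\cup J}\ell_i.$$

Solving for the term $J=I_-$ expresses $\max_I\ell_i$ through maxima over proper subsets of $I$. Induction on $|I|$ completes the proof. ■

We call $h:C\to\mathbb R$ a *cone with apex* $p\in C$ if

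$$h(\lambda x+(1-\lambda)p)=\lambda h(x)+(1-\lambda)h(p)\quad\text{for }x\in C,\ 0\le\lambda\le1.$$

Any multiple of $\max_I\ell_i$ is a cone, with an apex at every point where these $\ell_i$ all agree.

**LEMMA 3** (Extrapolation) *Let $C$ be convex and $\rho>0$. Let $D$ be a sum of $M\ge2$ cones on $C$ with apexes in $C\cap B(z,\rho)$. Then every $x\in C$ with $\|x-z\|\ge\rho$ satisfies*

$$|D(x)|\le2^M(M+1)\,\frac{\|x-z\|}{\rho}\,\sup_{C\cap B(z,2\rho)}|D|.$$

*Proof* Write $D=\sum h_j$, where $h_j$ has apex $p_j$. Put $\tau=\|x-z\|/\rho\ge1$. For $J\subset\{1,\dots,M\}$ define

$$\mu_J=1+\tau|J|,\qquad x_J=\frac{x+\tau\sum_{j\in J}p_j}{\mu_J}\in C.$$

For $j\notin J$ the cone property gives

$$\mu_{J\cup\{j\}}\,h_j(x_{J\cup\{j\}})=\mu_J\,h_j(x_J)+\tau h_j(p_j).$$

Pairing $J$ with $J\cup\{j\}$ and using $M\ge2$, we find

$$\sum_J(-1)^{|J|}\mu_Jh_j(x_J)=-\tau h_j(p_j)\sum_{J\not\ni j}(-1)^{|J|}=0.$$

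Summation over $j$ yields

$$D(x)=-\sum_{J\ne\emptyset}(-1)^{|J|}\mu_JD(x_J).$$

Finally, for $J\neq\emptyset$ we have $\mu_J\le(M+1)\tau$ and

$$\|x_J-z\|\le\frac{\rho\tau(1+|J|)}{1+\tau|J|}\le2\rho.\qquad ■$$

The constant does not depend on the slopes of the cones, the angles between their kinks, or the distances between their apexes. This is why no nondegeneracy assumption will be needed.

## 4. Stabilization in tangent mode

In this section $f$ is scalar and satisfies (B). We fix the models $P_y$, a list of $N$ pieces for each of them, and $\varepsilon\in(0,1]$.

### 4.1 *Averaging and clipping*

For a function $g$ on $K$ let

$$\operatorname{lip}g(z)=\limsup_{K\ni z'\to z}\frac{|g(z')-g(z)|}{\|z'-z\|}.$$

When there are several variables, a subscript indicates which one moves. By the mean value inequality for Dini derivatives, a bound on $\operatorname{lip}g$ at every point of a segment is a Lipschitz constant on that segment.

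For $b\ge0$ we will use the median $\operatorname{med}(Q-b,S,Q+b)$. It has the following properties.

- It lies between $Q$ and $S$.
- It equals $S$ where $|S-Q|\le b$, and it equals $Q$ where $b=0$.
- Its pieces are among those of its three arguments.
- Its pointwise Lipschitz constant is at most the largest of those of its arguments.

**LEMMA 4** (Whitney partition) *Let $r:K\to(0,\infty)$ be 2-Lipschitz. There are finitely many points $w_i\in K$ and continuous functions $\theta_i\ge0$ on $K$ with $\sum\theta_i=1$, such that each $z\in K$ lies in at most $6^n$ of their supports. For these indices,*

$$\|w_i-z\|\le r(z)/8,\qquad\operatorname{lip}\theta_i(z)\le c_n/r(z),$$

*where $c_n$ depends only on $n$.*

*Proof* Put $s=r/40$. Choose a maximal set of points with $\|w_i-w_j\|\ge\max(s(w_i),s(w_j))$ for $i\ne j$. It is finite by compactness. Let

$$\phi_i(z)=\big(2-\|z-w_i\|/s(w_i)\big)_+.$$

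By maximality, every $z$ has an index with $\|z-w_i\|<s(w_i)+\|z-w_i\|/20$. Thus $\sum\phi_i>1/2$.

If $z$ lies in the support of $\phi_i$, then $0.9\,s(w_i)\le s(z)\le1.1\,s(w_i)$. The corresponding $w_i$ therefore lie within $20s(z)/9$ of $z$ and are at least $s(z)/1.1$ apart. Comparing volumes shows that there are at most $6^n$ of them. For each of them $\operatorname{lip}\phi_i(z)\le44/r(z)$. Hence $\theta_i=\phi_i/\sum_j\phi_j$ has the asserted properties. ■

### 4.2 *One refinement step*

For $y\in K$ and nonempty $I\subset\{1,\dots,N\}$, let $A_I(y)$ be the set of points of $K$ where the pieces of $P_y$ indexed by $I$ all agree. The *critical distances* at $y$ form the set

$$\Sigma(y)=\{\operatorname{dist}(y,A_I(y)):A_I(y)\ne\emptyset\}.$$

It contains 0 and has fewer than $2^N$ elements.

Let $R:K\to(0,d]$ be 2-Lipschitz. We say that a family $(Q_z)_{z\in K}$ has *resolution $R$ with constant $c$* if, for all $x,z\in K$ and $t=\|x-z\|$,

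$$|f(x)-Q_z(x)|\le\gamma\big(t+\max\{\varepsilon t,R(z)\}\big)^2, \tag{8}$$

$$\operatorname{lip}_zQ_z(x)\le c\gamma\,(t+R(z)). \tag{9}$$

Our aim is to drive the resolution to zero. Given $R$ and $\eta>0$, define

$$a(y)=\max\{s\in\Sigma(y):s\le5R(y)/\varepsilon\}, \tag{10}$$

$$r(z)=\min\Big\{R(z),\ \eta+\inf_{y\in K}\Big(\frac{\varepsilon}{10}a(y)+2\|y-z\|\Big)\Big\}. \tag{11}$$

The function $r$ is positive and 2-Lipschitz, however irregular $a$ may be.

**LEMMA 5** (Refinement) *Suppose a family $(Q_z)$ in $\mathcal L(N_1,\beta_1)$, with $\beta_1\ge\beta$, has resolution $R$ with constant $c$. Then some family $(Q'_z)$ in*

$$\mathcal L\big((4n+2)N_1+N^{6^n},\ \beta_1+8\gamma d/\varepsilon\big)$$

*has resolution $r$, with a constant depending only on $c,n,N,\varepsilon$.*

*Proof* **Step 1: averaging.** Apply Lemma 4 to $r$. If $r(w_i)=R(w_i)$, put $y_i=w_i$. Otherwise, since $\eta>0$, we can choose $y_i\in K$ with

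$$\frac{\varepsilon}{10}a(y_i)+2\|y_i-w_i\|\le r(w_i). \tag{12}$$

Call $i$ *active at $z$* if $z$ lies in the support of $\theta_i$. For an active index,

$$r(w_i)\le\tfrac54r(z),\qquad\|y_i-z\|\le\tfrac58r(z)+\tfrac18r(z)\le r(z). \tag{13}$$

Hence $S_z=\sum_i\theta_i(z)P_{y_i}$ belongs to $\mathcal L(N^{6^n},\beta)$ and satisfies

$$|f(x)-S_z(x)|\le\gamma(t+r(z))^2. \tag{14}$$

**Step 2: agreement of the averaged models.** Put $T(z)=R(z)/\varepsilon$. We claim that, for $i,j$ active at $z$ and $t\le2T(z)$,

$$|P_{y_i}(x)-P_{y_j}(x)|\le c'\gamma\,r(z)\,(t+r(z)), \tag{15}$$

where $c'$ depends only on $N,\varepsilon$. Write $D=P_{y_i}-P_{y_j}$ and $\rho=14r(z)/\varepsilon$. By (3) and (13),

$$|D(u)|\le2\gamma(\|u-z\|+r(z))^2\quad\text{for }u\in K. \tag{16}$$

If $t\le\rho$, this proves (15) with the constant $30/\varepsilon$.

Now suppose $\rho<t\le2T(z)$. Then $r(z)<R(z)/7$, so that

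$$R(w_i)\ge R(z)-r(z)/4>r(w_i).$$

Thus (12) applies. Together with (13) it gives

$$a(y_i)+\|y_i-z\|\le\frac{25}{2\varepsilon}r(z)+r(z)\le\rho. \tag{17}$$

Moreover, $R(y_i)\ge R(z)-2r(z)\ge\frac57R(z)$. Every point of $C=K\cap B(z,t)$ is therefore within

$$t+r(z)\le\frac{15R(z)}{7\varepsilon}\le\frac{5R(y_i)}{\varepsilon}$$

of $y_i$. If $A_I(y_i)$ meets $C$, its distance from $y_i$ is consequently at most $a(y_i)$, by (10). By (17), it then meets $K\cap B(z,\rho)\subset C$.

Lemma 2 now represents $P_{y_i}$ on $C$ as a sum of fewer than $2^N$ cones with apexes in $C\cap B(z,\rho)$. The same holds for $P_{y_j}$. After adding zero terms we may apply Lemma 3 with $M=2^{N+1}$. Since (16) bounds $|D|$ by $18\gamma\rho^2$ on $K\cap B(z,2\rho)$, we get

$$|D(x)|\le18\cdot2^M(M+1)\,\gamma\rho\,t.$$

This proves (15).

For $z'$ sufficiently near $z$, only indices active at $z$ contribute to $S_{z'}$. Fixing one such index $j$, we have

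$$S_{z'}(x)-S_z(x)=\sum_{i\text{ active at }z}\big(\theta_i(z')-\theta_i(z)\big)\big(P_{y_i}(x)-P_{y_j}(x)\big).$$

Lemma 4 and (15) give

$$\operatorname{lip}_zS_z(x)\le6^nc_nc'\gamma\,(t+r(z))\quad\text{if }t\le2T(z). \tag{18}$$

**Step 3: clipping.** We use $S_z$ near $z$ and retain $Q_z$ far away. Define

$$b_z(x)=8\gamma\,T(z)\,\big(2T(z)-\|x-z\|\big)_+,\qquad Q'_z=\operatorname{med}(Q_z-b_z,\ S_z,\ Q_z+b_z).$$

The function $b_z$ has at most $2n+1$ pieces, of slope at most $8\gamma d/\varepsilon$. Hence $Q'_z$ lies in the stated class.

If $t\le T(z)$, then (8) and (14) yield

$$|S_z(x)-Q_z(x)|\le2\gamma(t+R(z))^2\le8\gamma T(z)^2\le b_z(x).$$

Thus $Q'_z(x)=S_z(x)$, and (14) applies. If $t\ge T(z)$, both $S_z(x)$ and $Q_z(x)$ are within $\gamma(1+\varepsilon)^2t^2$ of $f(x)$, and so is $Q'_z(x)$. This proves (8) for $Q'$ and $r$.

It remains to check (9). If $t<T(z)$, then $Q'_{z'}(x)=S_{z'}(x)$ for all $z'$ near $z$, and (18) applies. If $t\ge T(z)$, then $R(z)\le t$, so

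$$\operatorname{lip}_zQ_z(x)\le2c\gamma t.$$

For $t>2T(z)$ this suffices, because $Q'_{z'}(x)=Q_{z'}(x)$ for $z'$ near $z$. For $T(z)\le t\le2T(z)$ we use that $T$ is $2/\varepsilon$-Lipschitz, which gives

$$\operatorname{lip}_zb_z(x)\le8\gamma\Big[\frac2\varepsilon\,2T(z)+T(z)\Big(\frac4\varepsilon+1\Big)\Big]\le\frac{72}{\varepsilon}\gamma t.$$

Together with (18), this bounds the pointwise Lipschitz constants of all three arguments of the median. So (9) holds for $Q'$ and $r$ with the constant $\max\{6^nc_nc',\,2c+72/\varepsilon\}$. ■

### 4.3 *Approximation and stability*

**PROPOSITION 2** (Quadratic approximation and Lipschitz continuity) *Under the assumptions of this section there are $Q_z\in\mathcal L(N_*,\beta+c\gamma d)$ such that, for all $x,y,z\in K$,*

$$|f(x)-Q_z(x)|\le(1+\varepsilon)^2\gamma\|x-z\|^2, \tag{19}$$

$$|Q_y(x)-Q_z(x)|\le c\gamma\,\|y-z\|\max\{\|x-y\|,\|x-z\|\}. \tag{20}$$

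*Here $N_*$ depends only on $n,N$, and $c$ depends only on $n,N,\varepsilon$.*

*Proof* Fix $\eta>0$ and $y_0\in K$. The constant family $Q_z=P_{y_0}$ has resolution $R_0\equiv d$ with constant 0. Apply Lemma 5 exactly $2^N$ times. Let $a_k$ and $R_{k+1}$ be the functions obtained from $R_k$ by (10) and (11). The choice $y=z$ in (11) shows that

$$R_{k+1}(z)\le\min\{R_k(z),\ \eta+\varepsilon a_k(z)/10\}.$$

If $a_k(z)>10\eta/\varepsilon$, it follows that

$$a_{k+1}(z)\le5R_{k+1}(z)/\varepsilon<a_k(z).$$

All $a_k(z)$ belong to $\Sigma(z)$, which has fewer than $2^N$ elements. Hence $a_k(z)\le10\eta/\varepsilon$ for some $k<2^N$. Consequently $R_{2^N}\le2\eta$ everywhere on $K$.

The final family $Q^\eta$ has bounds on its pieces, its slopes and its constant $c$ that are independent of $\eta$. The bound on the pieces is also independent of $\varepsilon$. Applying (9) along the segment $[y,z]$ gives

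$$|Q^\eta_y(x)-Q^\eta_z(x)|\le c\gamma\|y-z\|\big(\max\{\|x-y\|,\|x-z\|\}+2\eta\big).$$

For $\eta\le1$, the functions $(z,x)\mapsto Q^\eta_z(x)$ are thus uniformly bounded and uniformly Lipschitz on $K\times K$. By the Arzelà–Ascoli theorem they converge uniformly along some sequence $\eta\to0$. The limit models lie in the same closed class. The last inequality gives (20), and (8) gives (19). ■

## 5. Stabilization in secant mode

A secant model can now be obtained from two tangent models by one more clipping.

**PROPOSITION 3** (Bilinear approximation and Lipschitz continuity) *Let $Q_z$ be as in Proposition 2 and put $L_0=c\gamma$. Define*

$$b_{y,z}(x)=\frac{L_0}{\varepsilon}\,\|y-z\|\,\big((1+\varepsilon)\|x-y\|-\|x-z\|\big)_+,$$

$$G_{y,z}=\operatorname{med}(Q_y-b_{y,z},\ Q_z,\ Q_y+b_{y,z}),\qquad Q_{y,z}=\tfrac12(G_{y,z}+G_{z,y}).$$

*Then $Q_{z,z}=Q_z$, and* (4) *and* (5) *hold for $f$ with $\gamma'=(1+\varepsilon)^3\gamma$ and $L=6L_0/\varepsilon$.*

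*Proof* The first assertion follows from $b_{z,z}=0$. Fix $x$ and write $p=\|x-y\|$, $q=\|x-z\|$, $b=b_{y,z}(x)$ and $G=G_{y,z}(x)$. There are three cases.

- If $q\le p$, then $b\ge L_0\|y-z\|p\ge|Q_y(x)-Q_z(x)|$, so $G=Q_z(x)$.
- If $q\ge(1+\varepsilon)p$, then $b=0$, so $G=Q_y(x)$.
- If $p<q<(1+\varepsilon)p$, then $G$ lies between $Q_y(x)$ and $Q_z(x)$, and $p^2\le q^2\le(1+\varepsilon)pq$.

In each case (19) gives $|f(x)-G|\le(1+\varepsilon)^3\gamma\,pq$.

Next let $y$ vary. If $q<p$, then $G$ is locally independent of $y$. Otherwise $\|y-z\|\le2q$, and

$$\operatorname{lip}_yb\le\frac{L_0}{\varepsilon}(q+2\|y-z\|)\le\frac{5L_0q}{\varepsilon},\qquad\operatorname{lip}_yQ_y(x)\le L_0q.$$

Thus $\operatorname{lip}_yG\le6L_0q/\varepsilon$ everywhere.

Now let $z$ vary. If $q>(1+\varepsilon)p$, then $G$ is locally independent of $z$. Otherwise $q\le2p$ and $\|y-z\|\le3p$, so that

$$\operatorname{lip}_zb\le\frac{L_0}{\varepsilon}(2p+\|y-z\|)\le\frac{5L_0p}{\varepsilon},\qquad\operatorname{lip}_zQ_z(x)\le2L_0p.$$

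Thus $\operatorname{lip}_zG\le6L_0p/\varepsilon$ everywhere.

Each of these two bounds is independent of the variable that moves. Applying them along segments and symmetrizing completes the proof. ■

*Proof of Proposition 1* We argue componentwise. Lemma 1 with $e(x)=\gamma\|x-z\|^2$ shows that (A) implies (B), with $\gamma$ replaced by $(2N+4)\gamma$.

Propositions 2 and 3 show that (B) implies (C). Indeed, $b_{y,z}$ has at most $4n^2+1$ pieces, of slope at most $3L_0d/\varepsilon$. Hence the number of pieces of $Q_{y,z}$ is bounded in terms of $n,N$, and their slopes have the asserted form. Starting with a smaller $\varepsilon$ gives the stated value of $\gamma'$.

Finally, the pieces of $Q_{z,z}$ show that (C) implies (A). ■

**COROLLARY 1** (Incremental form) *If $K$ is a polytope and the continuous function $F$ satisfies* (A), *then there are piecewise linear functions $\Delta F(\check x,\hat x;\cdot)$ on $\mathbb R^n$, with uniformly bounded slopes and numbers of pieces, that satisfy* (1) *and* (2) *with suitable constants.*

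*Proof* The Euclidean projection $\pi$ onto $K$ is piecewise linear and $\sqrt n$-Lipschitz in the maximum norm. Put

$$\Delta F(\check x,\hat x;\Delta x)=Q_{\check x,\hat x}\big(\pi(\mathring x+\Delta x)\big)-\mathring F.$$

Then (1) is (4). Since $Q_{y,z}$ interpolates $F$ at $y$ and $z$, the function $F$ is $\beta'$-Lipschitz. Applying (5) to each base point in turn gives (2) with $\tilde\gamma=Ld+(\sqrt n+1)\beta'/2$. ■

The restriction to polytopes loses nothing in the setting of [5], because every open neighbourhood of a compact convex set contains a polytope that contains the set.

## 6. Jacobians

The error of a piecewise linearization need not have a small Lipschitz constant near the base point [5, Section 3.2]. We show that its derivative is nevertheless small on average.

A continuous function has *at most $\nu$ linear parts* if every segment in $K$ splits into at most $\nu$ intervals on which the function is affine. Members of $\mathcal L(N,\beta)$ have at most $N^2$ linear parts. The tangent and secant models of a program with $s$ calls to **abs**() have at most $2^s$, since each call at most doubles the number of intervals.

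**PROPOSITION 4** (Quadratic approximation in total variation) *Let the scalar function $f$ satisfy* (B). *Suppose all $P_z$ and a further continuous function $g$ have at most $\nu$ linear parts. Then on every segment $\sigma\subset K$ of length $h$,*

$$\operatorname{Var}_\sigma(f-g)\le\nu\Big(4\max_\sigma|f-g|+6\gamma h^2\Big). \tag{21}$$

*In particular, for $z\in K$, $r>0$ and $i=1,\dots,n$,*

$$\frac1{(2r)^n}\int_{K\cap B(z,r)}|\partial_if-\partial_iP_z|\,dx\le14\,\nu\gamma\,r. \tag{22}$$

*Proof* Partition $\sigma$ into $2^j$ equal intervals. On each of them, let $g_j$ be the model $P_y$ based at its midpoint $y$. Then

$$|f-g_j|\le\gamma h^2\,4^{-j-1},\qquad|g_{j+1}-g_j|\le E_j\equiv\tfrac54\gamma h^2\,4^{-j-1}.$$

Each of the $2^{j+1}$ finer intervals accounts for at most $2\nu-1$ linear parts of $g_{j+1}-g_j$ and one jump. Each part or jump contributes at most $2E_j$ to the variation. Hence

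$$\operatorname{Var}_\sigma(g_{j+1}-g_j)\le5\nu\gamma h^2\,2^{-j-1}.$$

In the same way,

$$\operatorname{Var}_\sigma(g_0-g)\le4\nu\Big(\max_\sigma|f-g|+\gamma h^2/4\Big).$$

Since $g_j\to f$ uniformly and the variation is lower semicontinuous, summation gives (21).

By Proposition 1, $f$ is Lipschitz, so its variations can be written as integrals of derivatives. Apply (21) with $g=P_z$ to the chords of $K\cap B(z,r)$ parallel to the $i$th axis. Their length is at most $2r$, so each variation is at most $28\nu\gamma r^2$. Fubini's theorem yields (22). ■

Taking for $g$ a secant model with both base points in $B(z,r)$ gives the same order. The difference of two models also has variation at most $4\nu$ times its maximum on any segment. Hence (5) implies Lipschitz dependence on the base points in $W^{1,1}$ of the interior of $K$.

The order in (22) is sharp, and the $L^1$ mean cannot be replaced by a higher one. Consider

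$$f(x)=|x_2-x_1^2|\quad\text{on }K=[-1,1]^2.$$

Any second order piecewise linear model at the origin is positively homogeneous near the origin, so it equals $|x_2|$ there. On the set $0<x_2<x_1^2$, the partial derivatives with respect to $x_2$ differ by 2. This set occupies the fraction $r/6$ of $B(0,r)$. For small $r$, the $L^p$ mean of the error is therefore at least $2(r/6)^{1/p}$, which is not $O(r)$ when $p>1$.

## 7. Scope of the characterization

A continuous selection of finitely many functions that are $C^{1,1}$ near $K$ satisfies (A), with the tangent planes of these functions as the $\ell_i$. This covers continuous programs with finitely many branches of that regularity. The class is, however, strictly larger.

### 7.1 *Beyond piecewise differentiability*

On $K=[-1,1]$ put

$$\xi_j=2^{-j},\qquad h_j(x)=\big(\xi_j^2/8-|x-\xi_j|\big)_+,\qquad f=\sum_{j\ge1}h_j.$$

The tents $h_j$ have disjoint supports. For given $z$, at most one $j$ satisfies $|z-\xi_j|<\xi_j/4$. Let $P_z$ be that tent, or zero if there is none. On the support of every other tent we have $|x-z|\ge\xi_j/8$, and thus $h_j(x)\le8|x-z|^2$.

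So (B) holds with $N=3$, $\beta=1$ and $\gamma=8$. This family jumps as $z$ moves, and Proposition 1 replaces it by a stable one.

Yet $f$ is not a selection of finitely many $C^1$ functions near 0. Otherwise one of them, say $g$, would agree with $f$ at two points on the rising edge of each of infinitely many tents. Since $f(x)=O(x^2)$, this forces $g(0)=g'(0)=0$. The mean value theorem and continuity of $g'$ would give $g'(0)=1$.

The function is not even semismooth at 0, because $f'(0)=0$ while $f'=1$ at positive points tending to 0.

### 7.2 *Semialgebraic functions*

For semialgebraic functions the characterization becomes a test on ordinary derivatives. We use a theorem of Kurdyka [10]; see also [8]. It states that every bounded semialgebraic set is a finite union of sets $U$ in which any two points $x,u$ can be joined by a rectifiable arc in $U$ of length at most a constant times $\|x-u\|$.

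**COROLLARY 2** (Bounded curvature criterion) *Let $K$ be a polytope with nonempty interior, and let $F$ be continuous and semialgebraic on $K$. Let $\Omega$ be an open dense semialgebraic subset of the interior of $K$ on which $F$ is $C^2$. Then* (A)–(C) *hold if and only if the second derivatives of $F$ are bounded on $\Omega$.*

*Proof* We treat one component $f$. Assume (B) and let $z\in\Omega$. The model $P_z$ is affine on an initial part of each ray from $z$. Comparing (3) with the Taylor expansion along that ray gives

$$|v^\top\nabla^2f(z)v|\le2\gamma\|v\|^2\quad\text{for all }v.$$

Conversely, suppose the second derivatives are bounded, and decompose $\Omega$ by Kurdyka's theorem. Integration along the arcs shows that $\nabla f$ is bounded on each $U$ and that

$$|f(x)-f(u)-\nabla f(u)^\top(x-u)|\le c\|x-u\|^2\quad\text{for }x,u\in U.$$

Passing to limits, we obtain for every $u\in\bar U$ an affine function of uniformly bounded slope that is within $c\|x-u\|^2$ of $f(x)$ for all $x\in\bar U$.

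Given $z\in K$, choose in each $\bar U$ a point $u$ nearest to $z$. Then $\|x-u\|\le2\|x-z\|$ for $x\in\bar U$. The finitely many sets $\bar U$ cover $K$, so (A) holds with $\gamma=4c$. ■

For example, on $[-1,1]^2$ the Euclidean norm fails the test, in agreement with [5, Section 2.2]. The function $|x_1|\sqrt{x_1^2+x_2^2}$ passes it, although its natural program contains that norm.

## 8. Summary, conclusions and outlook

We have characterized the continuous functions on a compact convex set that admit stable second order piecewise linearizations with bounded slopes and numbers of pieces. A covering of the graph at each base point separately is necessary and sufficient. Stability and secant interpolation then require no further hypothesis, and they cost an arbitrarily small fraction of the error constant in (B). Second order accuracy also implies first order accuracy of the Jacobians in the $L^1$ mean. This last result applies directly to the models generated by algorithmic differentiation.

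Our stabilized models are in general different from those algorithmic models, and their construction is not efficient. The bound on the stability constant is doubly exponential in $N$. We do not know the optimal dependence of $N'$ and $L$ on $N$, or whether $\varepsilon=0$ can be attained in Proposition 1. It is also open whether accuracy implies stability for piecewise polynomial models of higher order, where a replacement for Lemma 3 would be needed.
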